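# An extrapolated inexact Levenberg-Marquardt method with polylogarithmic local complexity for Lipschitz subanalytic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a safeguard and an extrapolation step to the modified inexact Levenberg-Marquardt method (LMM) of Bao, Yu, Wang, Hu and Yao. Suppose that $f:\mathbb R^n\to\mathbb R^m$ is Lipschitz continuous and subanalytic around one of its zeros. We prove that, from every sufficiently close initial point, the resulting method converges to a zero and produces an iterate with $\|f(x_k)\|\le\epsilon$ within $O(\log^{5n+3}(1/\epsilon))$ iterations. Each iteration uses one value of $f$ and one generalized Jacobian. No differentiability, rank condition, isolatedness or particular order of error bound is assumed. The neighborhood and the implied constant depend on $f$, but the exponent depends only on $n$. Under a Lipschitz Jacobian and the classical error bound, and with suitable parameters, both modifications are inactive and the convergence is quadratic. As an application, we obtain a projection method with the same local complexity for any finite family of intersecting closed subanalytic sets.

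**Key words.** nonlinear least squares problems, inexact Levenberg-Marquardt method, singular solutions, Hölder error bound, Lipschitz stratification.

**AMS subject classification.** *65K05, 65H10, 32B20*

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz continuous. We study the zero-residual case of the least squares problem $\min\frac12\|f(x)\|^2$, that is, the equation
$$f(x)=0,\tag{1.1}$$
with solution set $S$.

For differentiable $f$, the Levenberg-Marquardt method (LMM) is a standard solver for (1.1). Bao, Yu, Wang, Hu and Yao [2] proposed to compute its step by approximately solving
$$(J_kJ_k^T+\lambda_k\mathbb I_m)s=-f(x_k),\qquad J_k=f'(x_k),\tag{1.2}$$
and setting $x_{k+1}=x_k+J_k^Ts_k$. This is economical when $m\ll n$.

Fast convergence of the LMM is usually derived from a Lipschitz Jacobian and a local error bound
$$\mu\,\mathrm d(x,S)\le\|f(x)\|^\beta.\tag{1.3}$$
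For $\beta=1$, quadratic rates were obtained in [7, 12, 30]. For $\lambda_k=\|f(x_k)\|^\delta$ with $\delta\in(0,1]$, superlinear convergence was proved in [2] when $\beta>2/(2+\delta)$. This already excludes a double root. By the Łojasiewicz inequality, every continuous subanalytic map satisfies (1.3) for some $\beta>0$, but $\beta$ may be arbitrarily small. It is therefore natural to ask how fast a method using the same information can be when nothing is known about $\beta$.

Several partial answers exist. Ahookhosh et al. [1] proved local convergence of an LMM under the Łojasiewicz gradient inequality; arguments of this kind give, in general, a complexity polynomial in $1/\epsilon$. Deflation and endgame methods [17, 20, 21] treat isolated singular solutions of polynomial or analytic systems. First-order methods with polylogarithmic or better local complexity are known under specific growth conditions, together with smoothness or structural assumptions: sharp growth [4], quadratic growth [10] and fourth-order growth [8, 9]. For general Lipschitz semialgebraic functions, stratifications have been used to obtain convergence and rates for the subgradient method [5, 19]. For two nonconvex sets without transversality, alternating projections approach the intersection in the semialgebraic case [11], and converge at a polynomial rate in the subanalytic case under an additional Hölder regularity assumption [24].

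In the present paper we show that polylogarithmic local complexity is attainable at every zero of every Lipschitz subanalytic map. The method records how much progress a stretch $x_i,\dots,x_k$ of its path has made. If the displacement $x_k-x_i$ is small compared with that progress, the method extrapolates along it. This step is related to the ravine method [15] and to the acceleration of Gearhart and Koshy [14]. Our main result, Theorem 4.1, states that from any point close to a zero the iterates converge to a zero and satisfy
$$\min_{i\le k}\|f(x_i)\|\le C\exp\big(-c\,k^{1/(5n+3)}\big),$$
with $c,C>0$ depending on the problem. To our knowledge, no rate faster than every power of $k$ has been published for this class.

The proof uses two kinds of auxiliary functions, neither of which is computed by the method. The first is a Lyapunov function $V$ satisfying the Euler-type identity $f'\nabla V=f\log(1/\|f\|)+O(\|f\|)$. The second is a family of functions showing that the iterates move slowly along the strata of $f$. Because the extrapolation prevents the path from circling transversally to a stratum, an induction on the dimension of the strata then bounds the number of iterations.

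Section 2 collects the required facts on subanalytic sets. The auxiliary functions are constructed in section 3. Section 4 states and analyzes the method, and section 5 gives examples.

## 2 Notations and preliminary results

We write $\mathbf B(x,r)$ for a closed Euclidean ball, $\mathrm d(x,A)$ for the distance to $A$, and $P_A(x)$ for the set of nearest points. We put $\log^+t=\max\{\log t,0\}$.

We say that $f$ is *Lipschitz subanalytic around $x^*$* if its restriction to some ball $\mathbf B(x^*,r)$ is Lipschitz continuous and has a subanalytic graph [3]. Real analytic maps and locally Lipschitz semialgebraic maps are examples. A *generalized Jacobian* of $f$ at $x$ is a matrix whose $i$th row lies in the Clarke subdifferential $\partial f_i(x)$, the convex hull of the limits of gradients at points tending to $x$ [6].

Define
$$\Omega(h):=h\log\frac1{\|h\|},\qquad\Omega(0):=0.$$
If $\|h\|\le t$, then $\|\Omega(h)-h\log(1/t)\|=\|h\|\log(t/\|h\|)\le t/2$. This has two consequences. First, applying $\Omega$ to each coordinate of $h$ gives $\Omega(h)+O(\|h\|)$. Second, as in [16],
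$$\|\Omega(a+b)-\Omega(a)-\Omega(b)\|\le2(\|a\|+\|b\|).\tag{2.1}$$

In this section $X\subset\mathbb R^N$ is a compact subanalytic set of dimension $n$. We are also given finitely many compact subanalytic subsets of $X$, one of which is $\{0\}$.

**Lemma 2.1.** *There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$ such that each $M^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold, and each given subset is a union of connected components of the $M^j$.*

*For $p\in M^j$, let $T_p$ be the tangent space of $M^j$, let $\Pi_p$ be the orthogonal projector onto it, and let $\Pi_p^\perp=\mathbb I_N-\Pi_p$. Put $\rho_j:=\mathrm d(\cdot,X^j)$ for $j\ge0$ and $\rho_{-1}:=1$. The sets can be chosen so that, for some $C$, the following hold.*

(i) *If $p\in M^j$, $w\in T_p$ and $\|w\|\le\rho_{j-1}(p)$, there is a $C$-Lipschitz field $X\ni q\mapsto w(q)\in T_q$ with $w(p)=w$.*

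(ii) *$\|\Pi_p-\Pi_q\|\le C\|p-q\|/\rho_{j-1}(p)$ for $p,q\in M^j$.*

(iii) *$M^j$ is a finite union of relatively closed sets, called pieces, such that $\|\Pi_p^\perp(q-p)\|\le C\|p-q\|^2/\rho_{j-1}(p)$ whenever $p,q$ lie in the same piece.*

*Proof.* Take a Lipschitz stratification in the sense of Mostowski [22], compatible with the given subsets. It exists by [26]; see also [23, Theorem 2.6]. The set $X^0$ is finite and contains $0$. With its points as pieces, the assertions are trivial for $j=0$.

Let $j\ge1$. Lipschitz stratifications have the following property [25, Proposition 1.5]: if $X^{j-1}\subset Z\subset X^j$, then an $L$-Lipschitz tangent field on $Z$ extends to a $CL$-Lipschitz tangent field on $X^j$. (Tangent fields vanish on $X^0$.) Start with the field that is zero on $X^{j-1}$ and equals $w$ at $p$, and extend it successively to $X^j,\dots,X^n$. This proves (i).

By (i), $\|\Pi_q^\perp\Pi_p\|\le C\|p-q\|/\rho_{j-1}(p)$. Since $\dim T_p=\dim T_q$, this is (ii).

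By [18], $M^j$ is a finite union of sets in each of which any two points $p,q$ are joined by a curve $\gamma$ of length at most $C\|p-q\|$. Now $\Pi_p^\perp(q-p)=\int(\Pi_p^\perp-\Pi_\gamma^\perp)\gamma'$, so (ii) gives the inequality in (iii). It passes to closures in $M^j$ by continuity. □

**Lemma 2.2.** *For each $k$ there is $K$ such that any points $p_1,\dots,p_k\in X$ admit vectors $v_a\in T_{p_a}$ with*
$$\|v_a-v_b-\Omega(p_a-p_b)\|\le K\|p_a-p_b\|\qquad\text{for all }a,b.$$

*Proof.* It suffices to treat tuples in one product $M=M^{j_1}\times\dots\times M^{j_k}$. This is an open subset of the compact subanalytic set $Z=X^{j_1}\times\dots\times X^{j_k}$.

By uniformization and resolution of singularities [3, Theorem 0.1 and Corollary 4.9], $Z$ is the image of a compact analytic manifold under an analytic map $\pi=(\pi_1,\dots,\pi_k)$ with the following property. In suitable local coordinates $z$, every scalar component $\xi$ of every $\pi_a-\pi_b$ is either identically zero or of the form $z^\alpha u(z)$, with $u$ analytic and nonvanishing.

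Cover the manifold by finitely many compact coordinate cubes of this kind. On each cube, let $\zeta=\sum_i\Omega(z_i)\,\partial/\partial z_i$. Then $\zeta(z^\alpha)=\Omega(z^\alpha)$, while $\zeta(u)/u$ and $\log|u|$ are bounded. Hence, uniformly,
$$\zeta(\xi)=\Omega(\xi)+O(|\xi|).\tag{2.2}$$

Given a tuple in $M$, choose a preimage $z$ and set $(v_1,\dots,v_k)=\pi'(z)\zeta(z)$. Since $\pi$ maps a neighborhood of $z$ into $M$, we have $v_a\in T_{p_a}$. The estimate follows from (2.2), applied to each coordinate. □

## 3 Potentials adapted to the equation

Throughout this section $f$ is Lipschitz subanalytic around $x^*=0\in S$. Put $N=n+1$ and identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^N$. Let $D\subset\mathbb R^n$ be a small closed ball centered at $0$, and let $X$ be the union of $D$ and the graphs of $f_1|_D,\dots,f_m|_D$. We may assume that $X\subset\mathbf B(0,\frac14)$. Apply Lemma 2.1 with $\{0\}$, $D$ and these graphs as the given subsets, and write $\mathbf B:=\mathbf B(0,\frac12)\subset\mathbb R^N$.

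We perform two constructions at once, distinguished by a parameter $\omega\in\{0,1\}$. The next definition, and the use of Helly's theorem after it, follow a device from [13].

**Definition 3.1.** A family $(v_p)_{p\in F}$ on a finite set $F\subset X$ is *$K$-admissible* if $v_p\in T_p$ and
$$\|v_p-v_q-\omega\Omega(p-q)\|\le K\|p-q\|\qquad(p,q\in F).$$
We write $v\in\Gamma_l(p,K)$ if, for every $F\subset X$ with at most $(N+2)^l$ points, some $K$-admissible family on $F\cup\{p\}$ has $v_p=v$.

The set $\Gamma_l(p,K)$ is a convex subset of $T_p$ and increases with $K$.

**Lemma 3.1.** (i) *If $v\in\Gamma_{l+1}(p,K)$ and $q\in X$, there is $u\in\Gamma_l(q,K)$ with $\|v-u-\omega\Omega(p-q)\|\le K\|p-q\|$.*

(ii) *If $p\in M^j$, $v\in\Gamma_l(p,K)$, $w\in T_p$ and $\|w\|\le a\rho_{j-1}(p)$, then $v+w\in\Gamma_l(p,K+Ca)$.*

*Proof.* For $|F|\le(N+2)^l$, consider the vectors $u$ that satisfy the inequality in (i) and are values at $q$ of $K$-admissible families on $F\cup\{q\}$. They form a compact convex set. Any $N+1$ of these sets intersect, because $\{q\}\cup F_1\cup\dots\cup F_{N+1}$ has at most $(N+2)^{l+1}$ points. Helly's theorem gives (i).

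For (ii), add a multiple of the field of Lemma 2.1(i) to each admissible family. □

**Definition 3.2.** Let $Y\subset X$ be nonempty and compact, and let $V\in C^1(\mathbb R^N)$. The pair $(V,Y)$ is *$(l,K)$-fitted* if the following hold.

(F1) For $x\in\mathbf B$ and $y\in X$,
$$\mathrm d\big(\nabla V(x)-\omega\Omega(x-y),\,\Gamma_l(y,K)\big)\le K\big(\|x-y\|+\mathrm d(x,Y)\big).$$

(F2) Outside $Y$, $V$ is smooth and $\|\nabla^3V(x)\|\le K/\mathrm d(x,Y)$.

(F3) For distinct $x,y\in\mathbf B$,
$$\|\nabla V(y)-\nabla V(x)\|\le\|y-x\|\Big(\omega\log\frac1{\max\{\|y-x\|,\mathrm d(x,Y)\}}+K\Big).$$

The following lemma enlarges $Y$ by one piece.

**Lemma 3.2.** *Let $(V,Y)$ be $(l,K)$-fitted, with $l\ge1$ and $X^{j-1}\subset Y$. Let $A$ be a piece of $M^j$, and put $Y'=Y\cup A$. Then there is an $(l-1,K')$-fitted pair $(V',Y')$ with $V'=V$ and $\nabla V'=\nabla V$ on $Y$. The constant $K'$ depends only on $K$ and the stratified set $X$.*

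*Proof.* All constants below depend only on $K$ and $X$. Put $\sigma(x)=\mathrm d(x,Y)$ and $\sigma'(x)=\mathrm d(x,Y')$. Then $\sigma\le\rho_{j-1}$ on $A$.

*Step 1: the normal component of $\nabla V$.* For $p\in Y'$, let $\nu(p)=\Pi_p^\perp\nabla V(p)$. By (F1),
$$\|\nu(p)\|\le K\sigma(p).\tag{3.1}$$
Fix $p\in A\setminus Y$, write $\sigma=\sigma(p)$, and set $G_p=\nabla^2V(p)-\omega\log(1/\sigma)\mathbb I_N$. For $\|h\|=\sigma/2$, (F2) gives
$$\nabla V(p+h)-\omega\Omega(h)=\nabla V(p)+G_ph+O(\sigma).$$
By (F1), $\nabla V(p)+G_ph$ is therefore within $O(\sigma)$ of $\Gamma_l(p,K)$. By convexity this remains true for $\|h\|\le\sigma/2$. Taking normal and tangential components and using Lemma 3.1(ii), we obtain
$$\|\Pi_p^\perp G_p\|\le C,\qquad\Pi_p(\nabla V(p)+G_ph)\in\Gamma_l(p,C)\quad\text{for }\|h\|\le\sigma/2.\tag{3.2}$$

We claim that
$$\|\nu(p)-\nu(q)\|\le C\|p-q\|\qquad\text{if }q\in A\text{ and }\|p-q\|\le\sigma/2.\tag{3.3}$$
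Let $t=\|p-q\|>0$ and $u=\Pi_q\nabla V(q)$, so that $u\in\Gamma_l(q,C)$ by (3.2). Write
$$\nu(p)-\nu(q)=\Pi_p^\perp(\nabla V(p)-\nabla V(q))+\Pi_p^\perp u+(\Pi_p^\perp-\Pi_q^\perp)\nu(q).$$
By (F2) and (3.2), the first term is $\omega\log(1/\sigma)\Pi_p^\perp(p-q)+O(t)$. An admissible family on $\{p,q\}$ with value $u$ at $q$ shows that the second is $-\omega\log(1/t)\Pi_p^\perp(p-q)+O(t)$. The third is $O(t)$ by Lemma 2.1(ii) and (3.1). Finally, Lemma 2.1(iii) gives $\log(\sigma/t)\|\Pi_p^\perp(p-q)\|\le C\log(\sigma/t)\,t^2/\sigma\le Ct$. This proves (3.3).

*Step 2: local corrections.* For $p\in Y'$ and $\tau>0$, define the polynomial
$$Q_{p,\tau}(x)=-\langle\nu(p),x-p\rangle+\frac\omega2\log^+\!\Big(\frac{\sigma(p)}\tau\Big)\|\Pi_p^\perp(x-p)\|^2.$$
It is zero if $p\in Y$. Fix $a\ge1$, and let $p,q\in Y'$ satisfy $\|p-q\|\le a\tau$. We claim that, for $\tau/a\le\tau'\le a\tau$,
$$\|\nabla^i(Q_{p,\tau}-Q_{q,\tau'})\|\le C_a\tau^{2-i}\quad\text{on }\mathbf B(p,a\tau),\qquad i\ge0.\tag{3.4}$$
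Since the polynomials are quadratic, it suffices to treat $i=0$.

If $\sigma(p)\le2a\tau$, both polynomials are $O(\tau^2)$ on the ball, by (3.1). Otherwise $p,q\in A\setminus Y$ and $\|p-q\|\le\sigma(p)/2$. Up to sign, the linear parts differ by
$$\langle\nu(p)-\nu(q),x-q\rangle+\langle\nu(p),\Pi_p^\perp(q-p)\rangle,$$
which is $O(\tau^2)$ by (3.1), (3.3) and Lemma 2.1(iii). The logarithmic factors differ by $O(1)$. By Lemma 2.1(ii) and (iii), $\Pi_p^\perp(x-p)-\Pi_q^\perp(x-q)=O(\tau^2/\sigma(p))$. Thus the quadratic parts differ by $O(\tau^2)+O\big(\log(\sigma(p)/\tau)\,\tau^3/\sigma(p)\big)=O(\tau^2)$. This proves (3.4).

*Step 3: gluing.* Let $\{\chi_\alpha\}$ be a Whitney partition of unity on $\mathbb R^N\setminus Y'$ [29, Chapter VI]. Its supports have bounded overlap. There are numbers $\tau_\alpha$ such that $\sigma'$ is comparable to $\tau_\alpha$ on $\operatorname{supp}\chi_\alpha$, this support has diameter $O(\tau_\alpha)$, and $\nabla^i\chi_\alpha=O(\tau_\alpha^{-i})$. Let $p_\alpha\in Y'$ be nearest to the support. Define
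$$U=\sum_\alpha\chi_\alpha Q_{p_\alpha,\tau_\alpha}\ \text{ outside }Y',\qquad U=0\ \text{ on }Y'.$$
Let $p\in Y'$ and $x\in\mathbf B(p,2\tau)$. If $\sigma'(x)\ge\tau/2$, then (3.4) and the identity $U-Q_{p,\tau}=\sum\chi_\alpha(Q_{p_\alpha,\tau_\alpha}-Q_{p,\tau})$ give
$$\|\nabla^i(U-Q_{p,\tau})(x)\|\le C\tau^{2-i},\qquad0\le i\le3.\tag{3.5}$$

For $i\le1$, (3.5) holds on the whole ball $\mathbf B(p,2\tau)$. Indeed, if $t=\sigma'(x)>0$, take $q\in P_{Y'}(x)$ and write
$$U-Q_{p,\tau}=(U-Q_{q,t})+(Q_{q,t}-Q_{q,\tau})+(Q_{q,\tau}-Q_{p,\tau}).$$
The first and third terms have already been estimated. The $i$th derivative of the second at $x$ is at most $|\log(\tau/t)|\,t^{2-i}\le C\tau^{2-i}$.

If $x\in Y'$, then $U(x)=Q_{x,\tau}(x)$, so (3.4) gives the case $i=0$. Taking $\tau=\|x-p\|$ in that case shows that $U$ is differentiable at each $p\in Y'$, with $\nabla U(p)=-\nu(p)=\nabla Q_{p,\tau}(p)$. Now (3.4) gives the case $i=1$ on $Y'$ as well, and the same choice of $\tau$ shows that $\nabla U$ is continuous.

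*Step 4: verification.* Put $V'=V+U$. Both $U$ and $\nabla U$ vanish on $Y$, and (F2) follows from (3.5).

For (F3), let $t=\|y-x\|$, $\tau=\max\{t,\sigma'(x)\}$, $\tau_0=\max\{t,\sigma(x)\}$ and $p\in P_{Y'}(x)$. The increment of $\nabla(U-Q_{p,\tau})$ from $x$ to $y$ is $O(t)$. This follows from (3.5) with $i=1$ if $t\ge\tau/2$, and with $i=2$ along the segment otherwise. Since $\sigma(p)\le2\tau_0$, we have $\|\nabla^2Q_{p,\tau}\|\le\omega\log(2\tau_0/\tau)$. Adding (F3) for $V$ gives (F3) for $V'$.

For (F1), let $p\in P_{Y'}(x)$, $h=x-p$, $t=\|h\|$ and $\sigma=\sigma(p)$. We first show that
$$\mathrm d\big(\nabla V'(x)-\omega\Omega(h),\,\Gamma_l(p,C)\big)\le Ct.\tag{3.6}$$
If $t\ge\sigma/2$, then $\sigma(x)\le3t$ and $\nabla U(x)=O(t)$, so (3.6) follows from (F1) for $V$. If $t<\sigma/2$, then (F2), (3.2) and (3.5) give
$$\begin{aligned}\nabla V'(x)-\omega\Omega(h)&=\nabla V(p)+\nabla^2V(p)h-\nu(p)+\omega\log(\sigma/t)\Pi_p^\perp h-\omega\Omega(h)+O(t)\\&=\Pi_p(\nabla V(p)+G_ph)-\omega\log(\sigma/t)\Pi_ph+O(t),\end{aligned}$$
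where the terms containing $h$ are zero if $t=0$. The vector $\log(\sigma/t)\Pi_ph$ is tangent and has norm at most $\sigma$. Hence (3.2) and Lemma 3.1(ii) give (3.6).

Finally, let $y\in X$. Lemma 3.1(i) and (2.1) transfer (3.6) from $p$ to $y$, with $l-1$ in place of $l$ and an error $O(t+\|p-y\|)=O(t+\|x-y\|)$. This is (F1). □

**Proposition 3.1.** *There are a constant $C_*$ and a ball $D_0\subset D$ centered at $0$ with the following properties. Here $x,y\in D_0$, and $J$ is any generalized Jacobian at $x$.*

(i) *There is a $C^1$ function $V$ on $\mathbb R^n$ such that*
$$\nabla V(x)=\Omega(x)+O(\|x\|),\qquad V(x)=\tfrac12\|x\|^2\log\frac1{\|x\|}+O(\|x\|^2),\tag{3.7}$$
$$|V(y)-V(x)-\langle\nabla V(x),y-x\rangle|\le\tfrac12\|y-x\|^2\Big(\log\frac1{\|y-x\|}+C_*\Big),\tag{3.8}$$
$$\|J\nabla V(x)-\Omega(f(x))\|\le C_*\|f(x)\|.\tag{3.9}$$

*Call $W\in C^1(\mathbb R^N)$ neutral if $\nabla W$ is $C_*$-Lipschitz on $\mathbf B$ and, for all such $x$ and $J$, we have $\nabla W(x)\in\mathbb R^n$ and $\|J\nabla W(x)\|\le C_*\|f(x)\|$.*

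(ii) *For $p,q\in X$, some neutral $W$ satisfies $W(q)-W(p)=\|q-p\|^2$.*

(iii) *For $p\in M^j$ and $w\in T_p$ with $\|w\|\le\rho_{j-1}(p)$, some neutral $W$ satisfies $\nabla W(p)=w$.*

*Proof.* Let $l$ be the total number of pieces. Starting from an $(l,K)$-fitted pair $(V_0,Y_0)$, apply Lemma 3.2 to all pieces in order of increasing $j$. This yields a $(0,K')$-fitted pair $(V,X)$ that has the values and gradients of $V_0$ on $Y_0$. The constant $K'$ depends only on $K$ and $X$.

Let $x$ lie in the interior of $D$ in $\mathbb R^n$. By (F1), $\nabla V(x)\in T_x\subset\mathbb R^n$. Suppose that $f_i$ is differentiable at $x$, and put $y=(x,f_i(x))$. The stratum through $y$ lies in the graph of $f_i$, so $(\nabla f_i(x),-1)$ is orthogonal to $T_y$. Pairing (F1) with this vector gives
$$|\langle\nabla f_i(x),\nabla V(x)\rangle-\omega\Omega(f_i(x))|\le C|f_i(x)|.$$
This inequality passes to limits and convex combinations of gradients. Hence
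$$\|J\nabla V(x)-\omega\Omega(f(x))\|\le C\|f(x)\|.\tag{3.10}$$
It remains to choose the initial pairs.

For (i), take $\omega=1$, $Y_0=\{0\}$ and $V_0(x)=\frac12\|x\|^2\log(1/\|x\|)$, so that $\nabla V_0(x)=\Omega(x)-x/2$. Since $T_0=\{0\}$, Lemma 2.2 gives $0\in\Gamma_{l+1}(0,K)$ for some $K$. Then Lemma 3.1(i) and (2.1) give (F1). Property (F2) is immediate. For $\tau=\max\{\|y-x\|,\|x\|\}$, rescaling to $\tau=1$ shows that $\Omega(y)-\Omega(x)=(y-x)\log(1/\tau)+O(\|y-x\|)$, which gives (F3).

For the resulting $V$, (F1) with $y=0$ and integration give (3.7). Integrating (F3) gives (3.8), and (3.10) is (3.9).

For (ii) and (iii), take $\omega=0$. By (F3) and (3.10), the resulting functions are neutral, provided that the initial constant $K$ is uniform.

For (ii), let $t=\|q-p\|>0$. Fix a smooth $\chi$ supported in $\mathbf B(0,\frac12)$ and equal to $1$ near $0$. Take $Y_0=\{p,q\}$ and $V_0(x)=t^2\chi((x-q)/t)$. Then $\nabla V_0(x)=O(\mathrm d(x,Y_0))$ and $0\in\Gamma_l(y,0)$, which gives (F1). Properties (F2) and (F3) hold by scaling.

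For (iii), take $Y_0=\{p\}$ and $V_0(x)=\langle w,x-p\rangle$. The field of Lemma 2.1(i) satisfies $w(y)\in\Gamma_l(y,C)$ and $\|w-w(y)\|\le C\|p-y\|$, which gives (F1). The other two properties are trivial. □

## 4 An extrapolated inexact LMM and its local convergence analysis

The method assigns to each step a positive number $e_k$, which measures its progress. For $i<k$ we write
$$E_{ik}:=e_i+\dots+e_{k-1}.$$

**Algorithm 4.1**

**Step 0** Choose $x_0\in\mathbb R^n$ and $\kappa\in(0,1]$. Set $k:=0$.

**Step 1** Evaluate $f(x_k)$ and a generalized Jacobian $J_k$ at $x_k$. If $J_k^Tf(x_k)=0$, stop.

**Step 2** Choose $\lambda_k>0$ and compute an approximate solution $s_k$ of $(J_kJ_k^T+\lambda_k\mathbb I_m)s=-f(x_k)$. Keep it if
$$0<\kappa\|s_k\|\,\|f(x_k)\|\le\|J_k^Ts_k\|^2\le-\tfrac32\langle s_k,f(x_k)\rangle.\tag{4.1}$$
Otherwise replace it by
$$s_k:=-\frac{\|f(x_k)\|^2}{\|J_k^Tf(x_k)\|^2}\,f(x_k).\tag{4.2}$$
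Set $d_k:=J_k^Ts_k$ and $e_k:=\|d_k\|^2$.

**Step 3** Look for the smallest $i<k$ such that $E_{ik}<1$ and
$$\|x_k-x_i\|\log\frac1{E_{ik}}\le\sqrt{E_{ik}}.\tag{4.3}$$
If it exists and $2E_{ik}>e_k$, reset $d_k:=2(x_k-x_i)$ and $e_k:=2E_{ik}$.

**Step 4** Put $x_{k+1}:=x_k+d_k$, increase $k$ by one and return to Step 1.

We call iteration $k$ a *chord step* if the reset in Step 3 occurs, and a *basic step* otherwise.

**Remark 4.1.** The vector (4.2) satisfies (4.1) and produces Polyak's step [28] for $\|f\|$. The proof of Theorem 4.1 uses only (4.1), so it imposes no condition on $\lambda_k$ or on the inner solver. Step 3 needs the stored iterates and $O(kn)$ arithmetic operations, but no evaluation of $f$.

In Lemmas 4.1–4.3, $f$ is Lipschitz subanalytic around $x^*=0\in S$, and $\|x_0\|\le\hat r$. The radius $\hat r$ is sufficiently small. It and all constants depend only on $f$, $x^*$ and $\kappa$.

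**Lemma 4.1.** *The algorithm can stop only at a zero of $f$. There is $c\in(0,1]$ such that, as long as the quantities are defined,*
$$e_k\ge c\|f(x_k)\|^2,\tag{4.4}$$
$$\|x_k\|\le2\|x_i\|,\qquad E_{ik}\le16\|x_i\|^2\qquad(i<k).\tag{4.5}$$

*Proof.* Let $V$ be as in Proposition 3.1. We prove (4.5) by induction, together with
$$V(x_{k+1})\le V(x_k)-\frac1{16}e_k\log\frac1{e_k}.\tag{4.6}$$
Assume that (4.5) holds up to $k$, that (4.6) holds for all earlier steps, and that $f(x_k)\ne0$. Put $\ell=\log(1/\|f(x_k)\|)$. By Lipschitz continuity, $\ell\ge\log(1/\|x_k\|)-C$, so $\ell$ is large. By (3.9),
$$\langle J_k^Tf(x_k),\nabla V(x_k)\rangle\ge(\ell-C_*)\|f(x_k)\|^2>0.$$
Hence the algorithm does not stop.

Let $d=J_k^Ts_k$. By (4.1), $\kappa\|s_k\|\|f(x_k)\|\le\|d\|^2\le\|J_k\|\|s_k\|\|d\|$, so $\|d\|^2\ge c\|f(x_k)\|^2$. Since Step 3 can only increase $e_k$, (4.4) follows. Moreover, (3.9) and (4.1) give
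$$\langle\nabla V(x_k),d\rangle\le\ell\langle s_k,f(x_k)\rangle+C_*\|s_k\|\|f(x_k)\|\le-\Big(\frac23\ell-\frac{C_*}\kappa\Big)\|d\|^2.\tag{4.7}$$
With (3.7), this yields $\|d\|\le2\|\nabla V(x_k)\|/\ell\le3\|x_k\|$. For either kind of step we therefore have $\|d_k\|^2\le e_k\le36\|x_0\|^2$, and so $\|x_{k+1}\|\le8\hat r$.

Consider a basic step. Since $\ell\ge\log(1/\|d\|)-C$, (3.8) and (4.7) give
$$V(x_{k+1})-V(x_k)\le-\|d\|^2\Big(\frac16\log\frac1{\|d\|}-C\Big)=-e_k\Big(\frac1{12}\log\frac1{e_k}-C\Big).$$
This implies (4.6).

Consider a chord step. Put $h=x_k-x_i$, $E=E_{ik}$ and $L=\log(1/E)$. By the induction hypothesis, $V(x_k)-V(x_i)\le-EL/16$. Apply (3.8) at $x_k$ with the increments $2h$ and $-h$. Since $\|h\|\le\sqrt E/L$ and $L$ is large,
$$\begin{aligned}V(x_{k+1})-V(x_k)&\le2\big(V(x_k)-V(x_i)\big)+3\|h\|^2\Big(\log\frac1{\|h\|}+C_*\Big)\\&\le-\frac{EL}8+\frac{3E}L\le-\frac E8(L-\log2).\end{aligned}$$
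As $e_k=2E$, this is (4.6).

It remains to prove (4.5) for $k+1$. Near $0$, (3.7) gives
$$\tfrac13\|x\|^2\log(1/\|x\|)\le V(x)\le\|x\|^2\log(1/\|x\|).$$
Thus, for $i\le k$, the inequality $V(x_{k+1})\le V(x_i)$ implies $\|x_{k+1}\|\le2\|x_i\|$. The number $E=E_{i,k+1}$ is at most $52\hat r^2$, and summing (4.6) gives $E\log(1/E)\le16\|x_i\|^2\log(1/\|x_i\|)$. Since $t\log(1/t)$ increases near $0$, we conclude that $E\le16\|x_i\|^2$. □

The next lemma bounds displacements by the square root of the progress. Along a stratum it gives a much stronger bound.

**Lemma 4.2.** *For $i<k$ and $p\in M^j$,*
$$\|x_k-x_i\|^2\le CE_{ik},\tag{4.8}$$
$$\rho_{j-1}(p)\,\|\Pi_p(x_k-x_i)\|\le C\big(E_{ik}+\|x_i-p\|\,\|x_k-x_i\|\big).\tag{4.9}$$

*Proof.* Let $W$ be a neutral function divided by $C_*$. Put $\psi(t)=2/\kappa+3/\log(1/t)$, which increases on $(0,1)$. We show by induction that
$$|W(x_{k+1})-W(x_k)|\le\psi(e_k)e_k.\tag{4.10}$$
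For a basic step, the left side is at most $\|s_k\|\|f(x_k)\|+\frac12\|d_k\|^2\le2e_k/\kappa$.

For a chord step, let $h,E,L$ be as in the preceding proof. Taylor's formula at $x_k$ and the induction hypothesis bound the left side by
$$2|W(x_k)-W(x_i)|+3\|h\|^2\le2E\Big(\psi(E)+\frac3{2L^2}\Big)\le2E\,\psi(2E).$$
The last inequality holds because $\psi(2E)-\psi(E)\ge3\log2/L^2$. This proves (4.10).

Consequently $|W(x_k)-W(x_i)|\le CE_{ik}$ for all neutral $W$. Proposition 3.1(ii), applied to the points $x_i$ and $x_k$, gives (4.8). For $W$ as in Proposition 3.1(iii),
$$W(x_k)-W(x_i)=\langle w,x_k-x_i\rangle+O\big(\|x_i-p\|\|x_k-x_i\|+\|x_k-x_i\|^2\big).$$
Using (4.8) and maximizing over $w$ gives (4.9). □

Now fix $\epsilon\in(0,\frac12]$. Let $\bar k\le\infty$ be the first index with $\|f(x_k)\|\le\epsilon$, and put $\Lambda=\log(1/(c\epsilon^2))\ge1$. By Lemma 4.1,
$$\exp(-\Lambda)\le E_{ik}<1\qquad(i<k\le\bar k).\tag{4.11}$$
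If $i$ satisfies (4.3), then Step 3 ensures that $e_k\ge2E_{ik}$, because the smallest such index has the largest $E_{ik}$. Therefore
$$i<k<\bar k\ \text{ and }\ e_k<2E_{ik}\quad\Longrightarrow\quad\|x_k-x_i\|\ge\sqrt{E_{ik}}/\Lambda.\tag{4.12}$$

**Lemma 4.3.** *For $j=0,\dots,n$ there are a constant $C_j\ge1$ independent of $\epsilon$ and a positive integer $b_j=O(\Lambda^{5(n-j)})$ such that*
$$\rho_j(x_i)\le C_j\Lambda\sqrt{E_{i,i+b_j}}\qquad\text{whenever }i+b_j\le\bar k.\tag{4.13}$$

*Proof.* We use downward induction on $j$. Since $x_i\in X=X^n$, we can take $b_n=C_n=1$.

Assume (4.13) for some $j\ge1$. We shall take $C_{j-1}=1/\eta$ and $b_{j-1}=Bb_j$, where $\eta>0$ is a small constant and $B=O(\Lambda^5)$ is an integer. Implied constants below may depend on $C_j$, but not on $\eta$, $B$ or $\epsilon$.

Suppose that (4.13) fails for $j-1$ at an index $i$. With $R=\rho_{j-1}(x_i)$, this means
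$$\Lambda\sqrt{E_{i,i+Bb_j}}<\eta R.\tag{4.14}$$
Put $k_a=i+ab_j$. For $0\le a<B$, let
$$y_a=x_{k_a},\qquad F_a=E_{k_a,k_{a+1}},\qquad p_a\in P_{X^j}(y_a).$$
By the induction hypothesis,
$$\|y_a-p_a\|\le C_j\Lambda\sqrt{F_a}.\tag{4.15}$$
Together with (4.8) and (4.14), this puts all $y_a$ and $p_a$ within $O(\eta R)$ of $x_i$. For small $\eta$, it follows that $\rho_{j-1}(p_a)\ge R/2$ and $p_a\in M^j$.

Classify the indices $a$ by a piece containing $p_a$ and by the dyadic interval $[u,2u)$ containing $F_a$. By (4.11), there are $O(\Lambda)$ classes. Consider a class with $H\ge2$ members, the first being $a$ and the last $a'$. Set
$$E=E_{k_a,k_{a'}},\qquad z=y_{a'}-y_a,\qquad\varrho=C_j\Lambda\sqrt{2u}.$$
Then $E\ge(H-1)u$ and $e_{k_{a'}}\le F_{a'}<2u\le2E$. So (4.12) gives
$$\sqrt E\le\Lambda\|z\|.\tag{4.16}$$

We estimate the two components of $z$. By (4.14) and (4.16), $E/R\le\eta\sqrt E/\Lambda\le\eta\|z\|$. Hence (4.9) gives
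$$\|\Pi_{p_a}z\|=O(\eta)\|z\|.$$
The points $p_a$ and $p_{a'}$ lie in the same piece. Their distance is $O(\eta R)$, and by (4.15) it is also at most $\|z\|+2\varrho$. Lemma 2.1(iii) therefore gives
$$\|\Pi_{p_a}^\perp z\|\le2\varrho+C\|p_{a'}-p_a\|^2/R\le2\varrho+O(\eta)(\|z\|+2\varrho).$$
Fix $\eta$ so small that these two estimates imply $\|z\|\le3\varrho$. Then (4.16) yields
$$(H-1)u\le E\le9\Lambda^2\varrho^2=18C_j^2\Lambda^4u.$$

Each class thus has $O(\Lambda^4)$ members, and so $B\le C\Lambda^5$. Choosing $B$ to be the least integer exceeding this bound rules out (4.14). □

We can now prove the main result.

**Theorem 4.1.** *Let $x^*\in S$ and $\kappa\in(0,1]$, and suppose that $f$ is Lipschitz subanalytic around $x^*$. There are $\hat r>0$ and $C>0$, depending only on $f$, $x^*$ and $\kappa$, such that every sequence generated by Algorithm 4.1 from $x_0\in\mathbf B(x^*,\hat r)$ has the following properties.*

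(i) *It stays in $\mathbf B(x^*,2\|x_0-x^*\|)$, and it either terminates at or converges to a point of $S$.*

(ii) *For every $\epsilon\in(0,\frac12]$, the inequality $\|f(x_k)\|\le\epsilon$ holds for some*
$$k\le C\log^{5n+3}(1/\epsilon).$$

*Proof.* We may assume that $x^*=0$. By Lemma 4.1, the sequence stays in the stated ball, can terminate only in $S$, and satisfies $\sum e_k<\infty$. If it is infinite, it is a Cauchy sequence by (4.8), and its limit lies in $S$ by (4.4). This proves (i).

For (ii), put $\mathcal E_i=\sum_{k\ge i}e_k$. By (4.5), $\mathcal E_i\le16\|x_i\|^2\le1$. Since $X^0$ is finite, $\rho_0(x_i)=\|x_i\|$ if $\hat r$ is small. Lemma 4.3 with $j=0$ then gives
$$\mathcal E_i\le16C_0^2\Lambda^2\,(\mathcal E_i-\mathcal E_{i+b_0})\qquad(i+b_0\le\bar k).$$
For every integer $a\ge0$ with $ab_0<\bar k$, it follows from this and (4.11) that
$$\exp(-\Lambda)\le\mathcal E_{ab_0}\le\exp\Big(-\frac a{16C_0^2\Lambda^2}\Big).$$
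Hence $a\le16C_0^2\Lambda^3$. We conclude that $\bar k=O(\Lambda^3b_0)=O(\Lambda^{5n+3})$, and $\Lambda=O(\log(1/\epsilon))$. □

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, and for $\hat r$ small enough, some $k=O(\log^{5n+3}(1/\epsilon))$ satisfies $\mathrm d(x_k,S)\le\epsilon$. If $x^*$ is an isolated zero, there are $c,C>0$ such that all iterates satisfy*
$$\|x_k-x^*\|\le C\exp\big(-c\,k^{1/(5n+3)}\big).$$

*Proof.* By the Łojasiewicz inequality [3, Theorem 6.4], (1.3) holds near $x^*$ for some $\beta,\mu\in(0,1]$. Apply Theorem 4.1(ii) with the tolerance $(\mu\epsilon)^{1/\beta}$. If $x^*$ is isolated, (4.5) shows that all later iterates are within $2\epsilon$ of $x^*$. □

Thus the order $\beta$ of the error bound affects only the constants.

**Corollary 4.2.** *Let $A_1,\dots,A_m\subset\mathbb R^n$ be closed subanalytic sets with a common point $x^*$, and put $f_i=\mathrm d(\cdot,A_i)$. Algorithm 4.1 can then be run with one projection onto each set per iteration. From every $x_0$ close enough to $x^*$, it terminates at or converges to a point of $\bigcap A_i$. Some iterate with $k=O(\log^{5n+3}(1/\epsilon))$ is within $\epsilon$ of $\bigcap A_i$.*

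*Proof.* The map $f$ is Lipschitz subanalytic around $x^*$. Let $x\notin A_i$ and $p\in P_{A_i}(x)$. On the open segment from $p$ to $x$, $f_i$ has the gradient $(x-p)/\|x-p\|$, so this vector lies in $\partial f_i(x)$. If $x\in A_i$, then $0\in\partial f_i(x)$. Now apply Theorem 4.1 and Corollary 4.1. □

In this setting, (4.2) gives the extrapolated parallel projection of Pierra [27].

We finally show that the quadratic convergence of [2, Theorem 3.1] is retained. Subanalyticity is not needed here.

**Proposition 4.1.** *Suppose that $f'$ is Lipschitz continuous around $x^*\in S$ and that (1.3) holds there with $\beta=1$. In Step 2, let $\lambda_k=\|f(x_k)\|$, and let the residual $r_k$ of the linear system satisfy $\|r_k\|\le\|f(x_k)\|^2$. If $\kappa$ and $\|x_0-x^*\|$ are small enough, then neither (4.2) nor a chord step is used, and $\{x_k\}$ terminates at or converges quadratically to a point of $S$.*

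*Proof.* We omit the index $k$. Let $x$ be near $x^*$, and let $t=\mathrm d(x,S)>0$ and $\bar x\in P_S(x)$. Then $\lambda=\|f(x)\|$ is comparable to $t$.

For $z$ near $\bar x$ we have $t\le\|x-z\|+\|f(z)\|/\mu$, with equality at $z=\bar x$. Taking directional derivatives gives $\langle x-\bar x,h\rangle\le(t/\mu)\|f'(\bar x)h\|$ for all $h$. Hence $x-\bar x=f'(\bar x)^Ty$ for some $y$ with $\|y\|\le t/\mu$, and
$$f(x)=J(x-\bar x)+O(t^2)=JJ^Ty+O(t^2).$$
It follows that $J^Tf(x)\ne0$ and $s=O(t)$. For $d=J^Ts$ we get $f(x)+Jd=r-\lambda s=O(t^2)$. So $\|d\|$ is comparable to $t$, and $\mathrm d(x+d,S)=O(t^2)$. Also $\|d\|^2\le-\langle s,f(x)\rangle+O(t^3)$. Therefore (4.1) holds for small $\kappa$ and $t$.

As long as no chord step has occurred, we thus have $\|d_{k+1}\|\le C\|d_k\|^2\le\|d_k\|/3$. This gives $\|x_k-x_i\|\ge\|d_i\|/2$ and $E_{ik}\le\frac98\|d_i\|^2$, so (4.3) fails. By induction no chord step occurs. The distance from $x_k$ to the limit is comparable to $\|d_k\|$, and the convergence is quadratic. □

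**Remark 4.2.** Theorem 4.1 is local and assumes exact arithmetic. Its proof gives no usable estimate of $\hat r$ or $C$, and we do not claim that the exponent $5n+3$ is optimal. At a nonisolated zero the whole sequence converges, but the rate is proved only for the best iterate. We have not tested the method numerically.

## 5 Examples

The first two examples show why the safeguard and the chord steps are needed. The third concerns the assumption on $f$.

**Example 5.1.** Let $f(x)=x^4$ and $0<x_0<\frac12$. The exact LMM with $\lambda_k=|f(x_k)|^\delta$ and $\delta\in(0,1]$ satisfies
$$x_k\ge x_{k+1}=x_k-\frac{4x_k^7}{16x_k^6+x_k^{4\delta}}\ge x_k-4x_k^3.$$
Halving $x_0$ takes at least $1/(8x_0^2)$ iterations. Reaching $|f|\le\epsilon$ therefore takes at least a constant multiple of $\epsilon^{-1/2}$ iterations in the worst case over any neighborhood of $0$. Theorem 4.1 gives a polylogarithmic bound for Algorithm 4.1.

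**Example 5.2.** Let $f(u,v)=|v|+u^2$, and use the generalized Jacobians $(2u,\pm1)$. Start at $(u_0,u_0^2)$ with $0<u_0<\frac12$. An exact LMM step with any $\lambda_k\ge0$ has $-f(u_k,v_k)\le s_k\le0$; this includes the step (4.2). Hence
$$u_{k+1}=(1-2|s_k|)u_k,\qquad|v_{k+1}|=\big||v_k|-|s_k|\big|\le\max\{|v_k|,u_k^2\}.$$
By induction, $|v_k|\le u_0^2$ and $|s_k|\le2u_0^2$. Thus $f(u_k,v_k)\ge u_0^2/4$ for $k\le1/(8u_0^2)$.

Without chord steps, the worst-case local complexity is therefore at least of order $1/\epsilon$, however the parameters $\lambda_k$ are chosen. Algorithm 4.1 has polylogarithmic complexity on the same problem.

**Example 5.3.** Let $f(x)=\exp(-x^{-2})(2+\sin x^{-4})$, with $f(0)=0$. This function is $C^\infty$, and $0$ is its only zero. The logarithmic derivative
$$\frac{f'(x)}{f(x)}=\frac2{x^3}-\frac{4\cos x^{-4}}{x^5(2+\sin x^{-4})}$$
vanishes at points arbitrarily close to $0$. Started at such a point, Algorithm 4.1 stops without finding a zero. So subanalyticity cannot be replaced by infinite differentiability in Theorem 4.1.
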